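# How Many Campaigns Does a Stackelberg Advertiser Need? A Threshold at Equal Budgets for Disjoint Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg budget allocation game of Hatano et al., a leader commits to a lottery over campaigns, each using at most $k_L$ of $n$ media. A follower replies optimally with at most $k_F$ media, breaking ties in her favor. When customers are disjoint, $n+1$ campaigns are known to suffice for an optimal commitment. We ask how many are needed, in the worst case, to earn a $1-\epsilon$ fraction of the optimum. For disjoint customers, $\epsilon\le 1/12$ and $k_L=O(k_F)$, we determine this number up to a constant factor. It does not depend on $n$, and it changes abruptly at equal budgets. At any fixed ratio $k_L/k_F>1$, it is $\Theta(1/\epsilon)$. At any fixed ratio $k_L/k_F\le1$, it lies between $k_F$ and $k_F+O(1/\epsilon)$. In the latter case, fewer than $k_F$ campaigns cannot guarantee more than $k_L/(k_L+k_F)$ of the optimum, although $O(1/\epsilon)$ campaigns come within $\epsilon$ of this fraction. For non-disjoint customers, $\Omega(n)$ campaigns may be needed for any constant fraction, even when $k_F=1$.

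## 1 Introduction

An advertiser who faces a competitor can profit from being unpredictable. Hatano et al. [6] captured this in a Stackelberg game on the bipartite influence model of Alon et al. [2]. A market leader commits to a probability distribution over sets of media, which we call *campaigns*. A follower learns the distribution and chooses his own media, both to win new customers and to take hers.

Their exact algorithm concerns *disjoint customers*, each of whom sees one medium. It computes how often each medium should be used, and realizes these frequencies with at most $n+1$ campaigns. They remark that the support of an equilibrium can be large. Their heuristic, on the other hand, mixes at most ten campaigns in the experiments. Since every campaign has to be prepared, it is natural to ask how much a leader loses by keeping only a few.

The difficulty is that the follower optimizes exactly. The leader may buy some media just often enough to lure him there, and others just rarely enough to keep him away. An arbitrarily small rounding error can then change his response.

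We show that the answer depends on which player has the larger budget. All bounds below concern the worst case over instances, with ties broken in the leader's favor as in [6].

- For disjoint customers, $\epsilon\le1/12$ and $k_L=O(k_F)$, the number of campaigns needed for a $1-\epsilon$ fraction of the optimum is
$$\Theta\left(\frac{k_F}{\epsilon k_L}+\frac{k_F}{\max\{1,\ \epsilon(k_L-k_F)\}}\right).$$
Thus $O(1/\epsilon)$ campaigns suffice for a leader whose budget is one percent larger than the follower's, however large the market and the budgets are.

- For disjoint customers and $k_L\le k_F$, the guaranteed fraction has a plateau at height $k_L/(k_L+k_F)$. With $\ell\ge2$ campaigns the leader comes within $2/(\ell-1)$ of it, but she cannot pass it with fewer than $k_F$. A further $O(k_F/(\epsilon k_L))$ campaigns then bring her to $1-\epsilon$.

- For non-disjoint customers, no bound independent of $n$ exists, even when $k_F=1$.

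The upper bounds use a special feature of this game. A medium's worth to the follower is at most twice its expected reach. Hence, if rounding can divert him to many media, the leader could have earned a large utility by spreading her budget over those media.

Section 2 reviews earlier work and Section 3 recalls the game. Section 4 states the main theorems and proves the lower bounds. Section 5 treats non-disjoint customers, Section 6 gives the constructions for disjoint customers, and Section 7 concludes.

## 2 Related work

The closest result is the support bound $n+1$ of Hatano et al. [6, Lemma 6.4]. They also show that a pure optimal commitment need not exist. We know of no earlier bound for this game that is independent of $n$.

For general games, the sampling arguments of Althöfer [3] and Lipton et al. [8] give supports logarithmic in the number of the opponent's pure strategies. Here that bound grows with both $n$ and $k_F$. Its error is additive, and it leaves the intended response only approximately optimal. The last point matters because mixed optimal commitments are generically unstable [4].

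McCarthy et al. [9] studied the cost of small supports in security games, which they call the price of usability, and showed that the resulting optimization is NP-hard. Afiouni et al. [1] gave structural examples and mixed integer programs for sparse commitments in two-player games. We bound the worst-case cost of such a restriction in the budget allocation game.

With disjoint customers, the follower's response has the threshold structure of security games with several attacker resources [7]. Our decompositions use McNaughton's wrap-around rule [10] and the linear grouping of Fernandez de la Vega and Lueker [5].

## 3 Preliminary

For a vector $r$, we write $r(W)=\sum_{u\in W}r_u$. The sum $|r|$ of all coordinates is its *mass*. The budgets $k_L,k_F$ are positive integers, and we put
$$K=k_L+k_F,\qquad \Delta=k_L-k_F .$$

### 3.1 Stackelberg budget allocation game

An instance is a bipartite graph between a set $U$ of $n$ media and a set $V$ of customers. Each edge $uv$ carries a rational activation probability $p_{uv}$ and a rational recapture probability $p_{F,uv}$. Let $N_v$ be the neighborhood of $v$. For $Z\subseteq U$, put
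$$P_v(Z)=1-\prod_{u\in Z\cap N_v}(1-p_{uv}),\qquad P_{F,v}(Z)=1-\prod_{u\in Z\cap N_v}(1-p_{F,uv}).$$

A *campaign* is a set of at most $k_L$ media. A leader's strategy $x$ is a distribution over campaigns, and $P_v(x)=\mathbb E_{Z\sim x}P_v(Z)$. A *response* is a set $Y$ of at most $k_F$ media. The utilities of the leader and the follower are
$$f(x,Y)=\sum_v P_v(x)(1-P_{F,v}(Y)),$$
$$g(x,Y)=\sum_v\bigl(P_v(x)P_{F,v}(Y)+(1-P_v(x))P_v(Y)\bigr).$$
Let $f_{\rm BR}(x)$ be the maximum of $f(x,Y)$ over the responses $Y$ that maximize $g(x,\cdot)$. The leader's utility in a strong Stackelberg equilibrium is $\mathrm{OPT}=\max_x f_{\rm BR}(x)$.

### 3.2 Disjoint customers

Suppose that $|N_v|=1$ for every $v$. Summing over the customers of a medium $u$, define
$$a_u=\sum_v p_{uv},\qquad b_u=\sum_v p_{uv}p_{F,uv},\qquad c_u=\sum_v p_{uv}^2 .$$
The *allocation* of $x$ is the vector of marginals $r_u=\Pr_{Z\sim x}[u\in Z]$. The possible allocations are exactly the $r\in[0,1]^U$ with $|r|\le k_L$ [6, Lemma 6.2]. The utilities depend on $x$ only through $r$:
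$$f(r,Y)=\sum_{u\notin Y}a_ur_u+\sum_{u\in Y}(a_u-b_u)r_u,\qquad g(r,Y)=\sum_{u\in Y}w_u(r_u).$$
Here $w_u(t)=a_u+(b_u-c_u)t$ is the *weight* of $u$. Since $0\le b_u,c_u\le a_u$, the linear function $f(\cdot,Y)$ has nonnegative coefficients, and
$$(1-t)a_u+tb_u\ \le\ w_u(t)\ \le\ a_u+tb_u\ \le\ 2a_u\qquad(0\le t\le1).\tag{1}$$

By adding media without customers, we may assume $n>k_F$. By (1), weights are nonnegative, and adding a medium of weight zero to a response changes neither utility. We may therefore take the best responses to be the sets of exactly $k_F$ media of largest weight.

We specify instances by rational triples $(a_u,b_u,c_u)$ with $0\le b_u\le a_u$ and $0<c_u\le a_u$. To realize them, choose a positive integer $\Lambda$ such that every $\Lambda a_u^2/c_u$ is an integer. Give $u$ that many customers, with $p_{uv}=c_u/a_u$ and $p_{F,uv}=b_u/a_u$. This multiplies all triples by $\Lambda$, which affects neither best responses nor ratios of utilities.

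## 4 Commitment with few campaigns

Customers are disjoint throughout this section.

### 4.1 Definition

**Definition 4.1.** Let $\mathrm{OPT}_\ell$ be the supremum of $f_{\rm BR}(x)$ over strategies supported on at most $\ell$ campaigns. For given budgets, define
$$\rho(\ell)=\inf\frac{\mathrm{OPT}_\ell}{\mathrm{OPT}},\qquad L(\epsilon)=\min\{\ell\ge1\mid\rho(\ell)\ge1-\epsilon\}.$$
The infimum ranges over all instances with these budgets, disjoint customers and $\mathrm{OPT}>0$.

The following example shows why many campaigns can be useful.

**Example 4.2.** Let $k_L=k_F=k\ge2$, $\tau=1-1/k$ and $\alpha=1/(1+2\tau/3)\le3/4$. There are one *prize* with triple $(1,1,1)$ and $k$ *decoys* with triple $(\alpha,\alpha,\alpha/3)$. The follower spares exactly one medium, and the leader earns only there. To earn $1$, she must always buy the prize, and must buy each decoy with probability at least $\tau$. Her budget just allows this. Every campaign then omits a decoy, so it has probability at most $1/k$. Hence she needs $k$ campaigns.

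Our main results are the following two theorems. Their implied constants are absolute.

**Theorem 4.3.** *For disjoint customers and $0<\epsilon\le1/12$, let*
$$B=\frac{k_F}{\epsilon k_L}+\frac{k_F}{\max\{1,\epsilon\Delta\}}.$$
*Then $L(\epsilon)=\Omega(B)$ and $L(\epsilon)=O(B+1/\epsilon)$.*

The two bounds match whenever $k_L/k_F$ is bounded above.

**Theorem 4.4.** *For disjoint customers and $k_L\le k_F$, the following hold.*

1. *$\rho(\ell)\ge k_L/K-2/(\ell-1)$ for every $\ell\ge2$.*
2. *$\rho(\ell)\le k_L/K$ for every $\ell<k_F$.*
3. *$L(\epsilon)\le k_F+O(k_F/(\epsilon k_L))$ for every $\epsilon\in(0,1)$.*

Together, the theorems determine what a bounded number of campaigns can guarantee at any rational budget ratio $\lambda>0$:
$$\lim_{\ell\to\infty}\ \inf_{k_L/k_F=\lambda}\rho(\ell)=\begin{cases}\lambda/(1+\lambda)&\text{if }\lambda\le1,\\ 1&\text{if }\lambda>1.\end{cases}$$
This function jumps from $1/2$ to $1$ at equal budgets.

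### 4.2 Lower bounds

We use three families of instances. In the first, the leader needs many campaigns to spread her budget thinly.

**Lemma 4.5.** *For all budgets, $\rho(\ell)\le\max\{0,\ 1-k_F/(\ell k_L)\}$.*

*Proof.* Take $n>K$ media with triple $(1,1,1/2)$. The follower chooses the $k_F$ largest marginals, and the leader earns the remaining mass. The uniform allocation gives $\mathrm{OPT}\ge k_L(1-k_F/n)$. With $\ell$ campaigns, at most $\ell k_L$ marginals are positive. The follower then takes at least a $\min\{1,k_F/(\ell k_L)\}$ fraction of a mass that is at most $k_L$. Let $n\to\infty$. ∎

In the second family, exactly one allocation protects the prize.

**Lemma 4.6.** *If $k_L\le k_F$ and $\ell<k_F$, then $\rho(\ell)\le k_L/K$.*

*Proof.* Lemma 4.5 covers $k_L=1$, so let $k_L\ge2$. Put $\bar\tau=(k_L-1)/k_F\in(0,1)$ and $\eta=1/(K-1)$. Fix a rational $\delta\in(0,1)$.

Choose a rational $\tau\in(0,1)^{k_F}$ of mass $k_L-1$, with all coordinates within $\delta$ of $\bar\tau$, that is not a convex combination of $k_F-1$ or fewer zero-one vectors. This is possible because the hyperplane of mass $k_L-1$ has dimension $k_F-1$, while the excluded points lie in finitely many affine spaces of dimension at most $k_F-2$.

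The media are a prize $0$ with triple $(1+\eta,\,1,\,1+\eta)$, and decoys $u=1,\dots,k_F$ with
$$a_u=b_u=\frac1{1+(1-\delta)\tau_u},\qquad c_u=\delta a_u .$$
With $\sigma_u=(1-\delta)a_u$, the weights are
$$w_0(t)=1+\eta(1-t),\qquad w_u(t)=1+\sigma_u(t-\tau_u).$$
Since $1/\sigma_u=1/(1-\delta)+\tau_u>1+\tau_u$, we have $\eta\sum_u1/\sigma_u>1$.

At the allocation $(1,\tau)$ all weights equal $1$, so the set of decoys is a best response. Hence $\mathrm{OPT}\ge1+\eta=K/(K-1)$.

Now let $r$ be the allocation of a strategy with fewer than $k_F$ campaigns. A best response spares exactly one medium. Suppose that it spares the prize. Then $r_u\ge\tau_u+\eta(1-r_0)/\sigma_u$ for every decoy, and so
$$k_L\ge|r|\ge k_L+(1-r_0)\Bigl(\eta\sum_u\frac1{\sigma_u}-1\Bigr).$$
This forces $r=(1,\tau)$, contrary to the choice of $\tau$.

The response therefore spares a decoy $i$. Some decoy $u$ has $r_u\le(k_L-r_0)/k_F$, and $w_i(r_i)\le w_u(r_u)$. As $\delta\to0$, the weight function of every decoy tends uniformly to $(1+t)/(1+\bar\tau)$, and $a_i$ tends to $1/(1+\bar\tau)=k_F/(K-1)$. Thus $r_i\le(k_L-r_0)/k_F+o(1)$, uniformly in $r$. The leader earns
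$$a_ir_i+\eta r_0\le\frac{k_L-r_0}{K-1}+\frac{r_0}{K-1}+o(1)=\frac{k_L}{K-1}+o(1).$$
Divide by $K/(K-1)$ and let $\delta\to0$. ∎

In this proof, $\tau$ can also avoid any given finite set. With a fixed number of rounds, the heuristic of [6, Algorithm 1] can produce only finitely many allocations on these media. So for $2\le k_L\le k_F$, its worst-case ratio is at most $k_L/K$, however large that number is.

The third family extends Example 4.2 to a leader with a budget surplus.

**Lemma 4.7.** *Suppose that $\Delta\ge0$, and let $D,\ell$ be positive integers with $2D\ell\le k_F$. Then*
$$\rho(\ell)\le1-\frac{D}{6(\Delta+D)}.$$

*Proof.* Let $\tau=1-D/k_F\ge1/2$ and $\alpha=1/(1+2\tau/3)\le3/4$. Take $\Delta+D$ prizes with triple $(1,1,1)$ and $k_F$ decoys with triple $(\alpha,\alpha,\alpha/3)$. A prize always has weight $1$. A decoy has weight at least $1$ exactly when its marginal is at least $\tau$. The allocation with $1$ on prizes and $\tau$ on decoys has mass $k_L$, so $\mathrm{OPT}\ge\Delta+D$.

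Consider a strategy with at most $\ell$ campaigns and a best response $Y$. Let $t$ be the number of prizes in $Y$, which equals the number of decoys outside $Y$. The leader earns only on the $\Delta+D$ media outside $Y$, so she earns at most $\Delta+D-t/4$. This proves the claim if $t\ge2D/3$.

Otherwise some prize lies outside $Y$. Each of the $k_F-t$ decoys in $Y$ then has marginal at least $\tau$. A campaign of probability greater than $D/k_F$ must contain all these decoys, so it contains at most $\Delta+t$ media outside $Y$. Such campaigns have total probability at least $1-\ell D/k_F\ge1/2$. Hence the leader earns at most
$$\Delta+D-(D-t)/2\le\Delta+D-D/6.\qquad ∎$$

Lemma 4.6 is Theorem 4.4(2). For the lower bound in Theorem 4.3, Lemma 4.5 gives $L(\epsilon)\ge k_F/(\epsilon k_L)$. If $\Delta\le0$, Lemma 4.6 gives $L(\epsilon)\ge k_F$. If $\Delta>0$, take $D=\lfloor12\epsilon\Delta\rfloor+1$. Since $\epsilon\le1/12$, we have $D>6\epsilon(\Delta+D)$. By Lemma 4.7,
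$$L(\epsilon)>\frac{k_F}{2D}\ge\frac{k_F}{26\max\{1,\epsilon\Delta\}}.$$
Thus $L(\epsilon)=\Omega(B)$ in all cases.

## 5 Non-disjoint customers

When audiences overlap, no budget advantage bounds the number of campaigns. We define $\mathrm{OPT}_\ell$ as before.

**Proposition 5.1.** *Let $k_F=1$, $k_L\ge1$, $N\ge1$ and $\delta>0$. There is an instance with $N+1$ media in which $\mathrm{OPT}>0$ and $\mathrm{OPT}_\ell\le(\ell/N+\delta)\,\mathrm{OPT}$ for every $\ell$.*

*Proof.* The media are $0,1,\dots,N$. Fix an integer $M\ge(N+1)/\delta$. We describe each edge by its pair $(p,p_F)$.

- A set $V_1$ of $M$ customers is joined to media $1,\dots,N$ by edges $(1,1)$.
- A set $V_0$ of $M$ customers is joined to medium $0$ by edges $(1,1)$, and to all other media by edges $(0,1)$.
- Each medium $i\ge1$ has one private customer, with edge $(1/2,1)$.
- Medium $0$ has one private customer, with $p=p_F=1/2+1/(4N)$.

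For a strategy $x$ with marginals $r$, and for $i\ge1$,
$$g(x,\{0\})=M+\frac12+\frac1{4N},\qquad g(x,\{i\})=M+Mr_0+\frac12+\frac{r_i}4 .$$
Against the uniform distribution on $\{1\},\dots,\{N\}$, the response $\{0\}$ is optimal. Hence $\mathrm{OPT}\ge M$.

Let $x$ have at most $\ell$ campaigns. The empty response is never optimal. A response $\{i\}$ with $i\ge1$ leaves the leader only private customers, of whom there are $N+1$. If $\{0\}$ is a best response, then $r_i\le1/N$ for all $i\ge1$. Every campaign that reaches $V_1$ then has probability at most $1/N$, and the leader keeps nobody in $V_0$. In both cases she earns at most $M\ell/N+N+1\le(\ell/N+\delta)M$. ∎

## 6 Algorithms for disjoint customers

The remaining parts of the main theorems follow from two propositions.

**Proposition 6.1.** *Suppose that customers are disjoint. Let $d$ be a positive integer and $q=\lceil d\max\{1,2k_F/k_L\}\rceil$. There is a strategy $x$ with $f_{\rm BR}(x)\ge(1-16/d)\,\mathrm{OPT}$ that uses at most $16q+k_F$ campaigns. If $\Delta\ge d$, there is also such a strategy with at most $16q+\lceil d\max\{1,k_F/\Delta\}\rceil$ campaigns.*

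**Proposition 6.2.** *Suppose that customers are disjoint, $k_L\le k_F$ and $\ell\ge2$. There is a strategy with at most $\ell$ campaigns that earns at least $(k_L/K-2/(\ell-1))\,\mathrm{OPT}$ against every response.*

Both constructions start from an equilibrium. Given one, they take time polynomial in the input size and in $d$ or $\ell$. For constant $k_F$, an equilibrium can be found in polynomial time [6, Proposition 6.1].

### 6.1 Balanced schedules

We will round different groups of media separately. To respect the budget in every campaign, we must control the sizes of the sets used for each group.

A *balanced schedule* for $r\in[0,1]^W$ is a distribution over subsets of $W$ with marginals $r$, in which every set has size $\lfloor|r|\rfloor$ or $\lceil|r|\rceil$. Equivalently, any two of its set sizes differ by at most one. Let $s(r)$ be the smallest support size of a balanced schedule for $r$. If $|r|\le k_L$, every set in such a schedule is a campaign.

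**Lemma 6.3.**

1. *If $r$ and $r'$ are defined on disjoint sets, then $s(r+r')\le s(r)+s(r')-1$.*
2. *If $r$ has $j$ fractional coordinates, then $s(r)\le j+1$.*
3. *If $q$ is a positive integer and all coordinates of $r$ are multiples of $1/q$, then $s(r)\le q$.*

*Proof.* For (1), view each schedule as a set-valued step function on $[0,1)$. Put the larger sets of the first schedule at the beginning, and those of the second at the end. Take the pointwise union. The indicators of an initial and a final interval have a sum that takes values only in $\{0,1\}$ or only in $\{1,2\}$, so the union is balanced. It has at most $s(r)+s(r')-2$ breakpoints.

Part (2) follows from (1) by adding one coordinate at a time.

For (3), list $qr_u$ consecutive copies of each $u$, and deal the list cyclically to $q$ sets. No set receives a medium twice, and the sizes differ by at most one. Give each set probability $1/q$. ∎

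Rounding a coordinate near $1/q$ down to a multiple of $1/q$ may lose a constant fraction of it. The next lemma avoids this loss by using unequal probabilities. It pads sets with *blanks*, which are placeholders that we delete from the final campaigns.

**Lemma 6.4.** *Let $q$ be a positive integer, and suppose that every nonzero coordinate of $r\in[0,1]^W$ is at least $1/q$. There is a vector $r'$ with coordinates in $[0,1]$, defined on $W$ and some blanks, such that*
$$r'\le r\text{ on }W,\qquad |r'|\le|r|,\qquad r'(W)\ge(1-4/q)|r|,\qquad s(r')\le15q .$$

*Proof.* Round the coordinates greater than $1/4$ down to multiples of $1/q$. This loses at most a $4/q$ fraction of their mass, and the result needs at most $q$ sets. By Lemma 6.3(1), it suffices to handle the other coordinates with $14q$ sets.

So assume that all coordinates are at most $1/4$, and let $m=|r|$. At most $qm$ coordinates are nonzero. If $m<1$, keep $r$ and apply Lemma 6.3(2). Otherwise put $k=\lfloor m\rfloor$ and $\varphi=m-k$, so that
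$$r=(1-\varphi)\,\frac km\,r+\varphi\,\frac{k+1}m\,r .$$
Fix $h\in\{k,k+1\}$ and let $t=(h/m)r$. This vector has mass $h$, its coordinates are at most $1/2$, and at most $2qh$ of them are nonzero. We approximate $t$ from below by sets of size exactly $h$.

Let $Q=4q$. On the support of $t$, write $t_u=n_u/Q+e_u$, where $n_u$ is an integer and $0\le e_u<1/Q$. Then $|e|\le2qh/Q=h/2$. Therefore $T=\lfloor\sum_un_u/h\rfloor$ satisfies
$$\max_un_u\le2q\le T\le4q .$$

First, list $n_u$ consecutive copies of each $u$, and deal the first $Th$ entries cyclically to $T$ sets. Each set receives $h$ distinct media. Give each set probability $1/Q$. This uses total probability at most $1-|e|/h$, and the entries not dealt account for mass less than $h/Q$.

Next, sort the support of $t$ by nonincreasing $e_u$. Cut it into $J\le2q$ consecutive groups of size $h$ and a last group, possibly empty, of size less than $h$. Give the $i$-th full group probability $\pi_i$, the smallest $e_u$ in that group. This uses total probability at most $|e|/h$. Put $\pi_0=1/Q$ and $\pi_{J+1}=0$. For $1\le i\le J+1$, a medium in group $i$ loses at most $\pi_{i-1}-\pi_i$ of its $e_u$. These losses sum to at most $h/Q$.

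Give the unused probability to a set of $h$ blanks. We have used at most $4q+2q+1\le7q$ sets. The marginals on $W$ are at most $t$, and the mass lost on $W$ is at most $h/(2q)$.

Finally, mix the distributions for $h=k$ and $h=k+1$ with probabilities $1-\varphi$ and $\varphi$. The mixture is balanced, has total mass $m$, and uses at most $14q$ sets. Its marginals on $W$ are at most $r$, and the mass lost on $W$ is at most $m/(2q)$. ∎

### 6.2 Near-optimal commitment

For the rest of this section, fix an equilibrium allocation $r$ and a best response $Y$ with $|Y|=k_F$ and $f(r,Y)=\mathrm{OPT}$. Let $\theta=\min_{u\in Y}w_u(r_u)$. Then $w_u(r_u)\le\theta$ for all $u\notin Y$. Split the media outside $Y$ into
$$R=\{u\notin Y\mid w_u(1)>\theta\},\qquad S=\{u\notin Y\mid w_u(1)\le\theta\}.$$
For $u\in S$, the weight is at most $\theta$ throughout $[r_u,1]$. For $u\in R$, the weight is increasing, so it is at most $\theta$ throughout $[0,r_u]$. Together with (1), this gives
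$$a_u\ge\theta/2\quad(u\in Y\cup R),\qquad a_u\le\theta\quad(u\in R).\tag{2}$$

The next lemma will pay for changes in the follower's response.

**Lemma 6.5.** *Let $N=\min\{|R|,k_F\}$, and let $d,q$ be as in Proposition 6.1. Then $N\theta/q\le2\,\mathrm{OPT}/d$.*

*Proof.* Let $\gamma=\min\{1,k_L/(2k_F)\}$. Allocate $\gamma$ to every medium of $Y$ and to $N$ media of $R$. The mass is at most $2k_F\gamma\le k_L$. Every response spares at least $N$ of these media, so (2) gives $\mathrm{OPT}\ge\gamma N\theta/2$. The claim follows from $q\ge d/\gamma$. ∎

*Proof of Proposition 6.1.* Start from $r'=r$. We change $r'$ in three steps and bound the decrease in $f(r',Y)$, which we call the cost. We account for the follower's new response at the end.

**Step 1: the media in $Y$.** For the first support bound, skip this step. For the second, assume $\Delta\ge d$ and put $q'=\lceil d\max\{1,k_F/\Delta\}\rceil$.

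Round each coordinate in $Y$ to a multiple of $1/q'$, upward if $w_u$ is nondecreasing and downward otherwise. No weight in $Y$ decreases. Since $k_F\le k_L$, the set $Y$ is itself a campaign, and it earns at least $\sum_{u\in Y}(a_u-b_u)$ against every response. So the cost is at most
$$\frac1{q'}\sum_{u\in Y}(a_u-b_u)\le\frac{\mathrm{OPT}}d .$$

The mass may now exceed $k_L$, by at most $k_F/q'\le\Delta/d$. If it does, the mass outside $Y$ exceeds $\Delta$, because $r'(Y)\le k_F$. Set coordinates outside $Y$ to zero, in order of nondecreasing $a_u$, until the mass is at most $k_L$. The mass removed is at most $\Delta/d+1\le2\Delta/d$. This is at most a $2/d$ fraction of the mass outside $Y$, and it is the least valuable part. Its removal therefore costs at most $2\,\mathrm{OPT}/d$.

Whether or not we perform this step, we now have $|r'|\le k_L$, and $r'_u\in\{0,r_u\}$ for $u\notin Y$.

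**Step 2: the media in $R$.** Consider the $u\in R$ with $0<r'_u<1/q$. Redistribute their mass among them, filling them up to $1/q$ in order of nonincreasing $a_u$. This does not decrease $f(r',Y)$. At most one coordinate is left strictly between $0$ and $1/q$. If there is one, set it to zero, at cost at most $\theta/q\le N\theta/q\le2\,\mathrm{OPT}/d$.

Now apply Lemma 6.4 to the coordinates in $R$. By (2), the cost is at most
$$\frac{4\theta\,r(R)}q\le\frac8q\sum_{u\in R}a_ur_u\le\frac{8\,\mathrm{OPT}}d .$$
After this step, $r'_u\le\max\{r_u,1/q\}$ for every $u\in R$.

**Step 3: the media in $S$.** Let $M=r'(S)$. Sort the media of $S$ with positive coordinates by nonincreasing $a_u$. There are at least $\lceil M\rceil$ of them.

If $M\ge d$, give value $1$ to the first $\lfloor M\rfloor$ and value $0$ to the rest. This retains at least a fraction $\lfloor M\rfloor/M\ge1-1/d$ of $\sum_{u\in S}a_ur'_u$, so it costs at most $\mathrm{OPT}/d$.

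If $M<d$, move all the mass of the later media to the first $\lceil M\rceil$, keeping each coordinate at most $1$. This does not decrease $f(r',Y)$.

In both cases at most $d$ coordinates in $S$ are fractional, and every $u\in S$ has $r'_u=0$ or $r'_u\ge r_u$.

**The support.** Steps 2 and 3 do not increase the mass, even when blanks are counted. By Lemmas 6.3 and 6.4, there are balanced schedules with

- at most $15q$ sets for $R$ and the blanks,
- at most $d+1$ sets for $S$, and
- at most $k_F+1$ sets for $Y$, or at most $q'$ if Step 1 was performed.

Combine them by Lemma 6.3(1) and delete the blanks. Every resulting set is a campaign. Since $d\le q$, we obtain the two stated support bounds.

**The response.** Let $X=\{u\notin Y\mid w_u(r'_u)>\theta\}$. All media in $Y\cup X$ have weight at least $\theta$, and all others have weight at most $\theta$. Hence some best response $Y'$ to $r'$ is contained in $Y\cup X$.

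If $u\in X\cap S$, then $r'_u=0$. If $u\in X\cap R$, then $r'_u>r_u$, so $r'_u\le1/q$, and (2) gives $b_ur'_u\le\theta/q$. The set $Y'$ contains at most $N$ media of $R$. By Lemma 6.5,
$$f_{\rm BR}(r')\ge f(r',Y)-\sum_{u\in Y'\cap X}b_ur'_u\ge f(r',Y)-\frac{2\,\mathrm{OPT}}d .$$
The three steps cost at most $3$, $10$ and $1$ times $\mathrm{OPT}/d$, respectively. Thus $f_{\rm BR}(r')\ge(1-16/d)\,\mathrm{OPT}$. ∎

### 6.3 Reaching the plateau

When $k_L\le k_F$, a leader with few campaigns may be unable to steer the follower. Instead, she divides her budget between her equilibrium allocation and the follower's equilibrium response.

*Proof of Proposition 6.2.* Let $\kappa=k_L/K\le1/2$. We may assume $\kappa>2/(\ell-1)$.

Consider the media $u\notin Y$ with $r_u<1/2$. By (1), each satisfies $a_u/2\le w_u(r_u)\le\theta$. Redistribute their mass among them, filling them up to $1/2$ in order of nonincreasing $a_u$. Call the result $\tilde r$. Then $|\tilde r|=|r|$ and $f(\tilde r,Y)\ge\mathrm{OPT}$. With at most one exception, every nonzero coordinate outside $Y$ is at least $1/2$. Moreover,
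$$b_u\tilde r_u\le\theta\quad(u\notin Y),\qquad a_u+b_u\tilde r_u\ge\theta\quad(u\in Y).\tag{3}$$
For the redistributed coordinates this follows from $b_u/2\le a_u/2\le\theta$. For the others it follows from (1).

Let $\mathbf 1_Y$ be the indicator vector of $Y$, and extend $f$ linearly to all nonnegative vectors. For any response $Y'$ of size $k_F$,
$$f(\tilde r+\mathbf 1_Y,Y')-f(\tilde r,Y)=\sum_{u\in Y\cap Y'}(a_u-b_u)+\sum_{u\in Y\setminus Y'}(a_u+b_u\tilde r_u)-\sum_{u\in Y'\setminus Y}b_u\tilde r_u .$$
This is nonnegative by (3), because $|Y\setminus Y'|=|Y'\setminus Y|$. Removing media from a response cannot hurt the leader. Hence
$$r^+=\kappa(\tilde r+\mathbf 1_Y)$$
earns at least $\kappa\,\mathrm{OPT}$ against every response. It is an allocation, since its coordinates are at most $2\kappa\le1$ and its mass is at most $\kappa K=k_L$.

With at most one exception, the nonzero coordinates of $r^+$ are at least $\kappa/2$. Keep the exceptional coordinate, and round the others down to multiples of $1/(\ell-1)$. By Lemma 6.3, the result is realized by at most $\ell$ campaigns. Every coordinate retains at least a fraction $1-2/(\kappa(\ell-1))$ of its value. Since each $f(\cdot,Y')$ has nonnegative coefficients, the leader earns at least $(\kappa-2/(\ell-1))\,\mathrm{OPT}$ against every response. ∎

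Proposition 6.2 proves Theorem 4.4(1). For the remaining claims, apply Proposition 6.1 with $d=\lceil16/\epsilon\rceil\le17/\epsilon$, so that
$$q=O\bigl(1/\epsilon+k_F/(\epsilon k_L)\bigr).$$
When $k_L\le k_F$, the first support bound gives Theorem 4.4(3). More generally, when $\Delta<d$ we have $\max\{1,\epsilon\Delta\}\le17$, so the first bound is $O(B+1/\epsilon)$. When $\Delta\ge d$, we have $\epsilon\Delta>1$, and the second bound is
$$O\bigl(q+1/\epsilon+k_F/(\epsilon\Delta)\bigr)=O(B+1/\epsilon).$$
This completes the proofs of Theorems 4.3 and 4.4.

## 7 Conclusion

We studied how many campaigns a leader needs in the Stackelberg budget allocation game. For disjoint customers, any fixed proportional budget advantage makes $O(1/\epsilon)$ campaigns sufficient for a $1-\epsilon$ fraction of the optimum. When $k_L\le k_F$, her worst-case guarantee cannot exceed $k_L/(k_L+k_F)$ until she has $k_F$ campaigns. For non-disjoint customers, the number needed can grow linearly with the number of media.

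Two questions remain. The bounds of Theorem 4.3 differ by an additive $O(1/\epsilon)$, which matters when $k_L/k_F$ tends to infinity. Also, our results use the favorable tie-breaking of the strong Stackelberg equilibrium, and the instances of Lemma 4.6 rely on exact ties. We have not determined where the plateau ends when ties are broken against the leader.
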